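\documentclass{ifacconf}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[shortlabels]{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\allowdisplaybreaks[4]

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\PD}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\Vcand}{V_{\operatorname{cand}}}

\begin{document}
\begin{frontmatter}

\title{A Causal Formula for Time-Varying ISS-Lyapunov Functions of Impulsive Systems with Strictly Increasing Jump Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

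\begin{abstract}
Time-varying ISS-Lyapunov functions of impulsive systems are usually built from candidate ISS-Lyapunov functions under a dwell-time condition, whose constants enter the construction. We give one formula that involves only the candidate, its rates, and the impulse times that have already occurred. The candidate may be vector-valued and its rates may vary in time. We assume that the flow rate defines an order-preserving equation that is regular away from the origin, and that the jump rates are continuous and strictly increasing. The formula then yields an ISS-Lyapunov function for all systems with the given rates and impulse times if and only if all these systems are ISS, that is, if and only if the comparison system is uniformly globally asymptotically stable. For scalar time-invariant rates and bounded impulse frequency, a nondecreasing positive definite jump rate can be replaced by a strictly increasing one without losing stability. If both strict monotonicity and the frequency bound are dropped, any prescribed preview of the impulse times can be too short to construct a continuous ISS-Lyapunov function.
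\end{abstract}

\end{frontmatter}

\section{Introduction}
The state of an impulsive system follows a differential equation, the \emph{flow}, and is reset at isolated times by \emph{jumps}. Its robustness against external inputs is commonly expressed by input-to-state stability (ISS), a notion due to \cite{Sontag1989}.

ISS is often verified with a \emph{candidate ISS-Lyapunov function} \citep{Hespanha2008,Dashkovskiy2013}. Such a function may grow along the flow or at the jumps, within limits given by two \emph{rates}, and a dwell-time condition balances growth against decay. A \emph{time-varying ISS-Lyapunov function}, in contrast, decreases whenever the state is large compared with the input. For Lipschitz systems it exists exactly when the system is ISS \citep{Bachmann2024}; see \cite{Briat2026} for Lyapunov characterizations of exponential stability in the linear case. The converse theorem relies on the future trajectories of the system. This raises the question of how to compute such a function from a candidate.

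\cite{Bachmann2022} answered this question for scalar candidates with two formulas, one under a minimum and one under a maximum dwell time. Both require a uniform margin in the dwell-time inequality, and both contain the dwell time, the margin, and the next impulse time. \cite{Ahmed2024} gave a construction for impulsive switched systems under mode-dependent average dwell and leave times, again with a uniform margin. \cite{Liu2025} use multiple Lyapunov functions and an auxiliary timer for signals constrained by functional inequalities. Each of these results is tied to a particular sufficient condition. A more general condition is due to \cite{Mancilla2020}: a finite-dimensional system is ISS if the scalar comparison system formed from the rates is uniformly globally asymptotically stable (UGAS). Their proof estimates trajectories and does not produce a decreasing function.

In this paper, we give a construction that works under a necessary and sufficient condition. The rates are required to satisfy the monotonicity and regularity conditions of Assumption~\ref{A1}, with strictly increasing jump rates. Theorem~\ref{thm:main} shows that formula \eqref{eq:W} then succeeds for every impulse sequence for which the comparison system is UGAS. For every other sequence, some system with these rates has no ISS-Lyapunov function at all. The formula contains no dwell time, margin, or decay estimate, and it is \emph{causal}: its value at time $t$ uses no information beyond $t$. It covers both dwell-time settings of \cite{Bachmann2022} without a uniform margin, and it applies to rates for which no dwell time is long enough. With vector candidates it also treats systems whose flow and jumps are both unstable. For scalar time-invariant rates, we further show that a nondecreasing jump rate can be made strictly increasing if the impulse frequency is bounded (Theorem~\ref{thm:bounded}), and that otherwise a causal continuous construction can be impossible (Theorem~\ref{thm:impossible}).

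The formula combines several known ideas. Vector comparison systems are classical \citep{Lakshmikantham1989}. A bounded monotone time weight produces strict decay in the forward-looking converse theorems of \cite{Yoshizawa1966} and \cite{Lin1996}. Optimization over the past appears in the required supply of \cite{Willems1972} and in correction terms for average dwell times \citep[cf.][]{Ahmed2024}. \cite{Dirr2015} measure the state of a monotone system by a trajectory that dominates it. Lyapunov functions with memory are studied in discrete time by \cite{DellaRossa2023}.

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:iss} gives one sufficient and one necessary condition for ISS. The construction and its consequences are in Section~\ref{sec:main}, and Section~\ref{sec:conclusion} concludes. Three technical lemmas are proved in the Appendix.

\section{Preliminaries and Input-to-State Stability}\label{sec:prelim}
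Let $\N_0=\N\cup\{0\}$ and $\R^m_+=[0,\infty)^m$. On $\R^m$ we use the maximum norm $|\cdot|$, the unit vectors $e_j$, and $\one=(1,\dots,1)$. We write $r\le r'$ if $r_j\le r_j'$ for all $j$, and $r\ll r'$ if $r_j<r_j'$ for all $j$. The classes $\K$, $\K_\infty$, $\KL$ are the usual ones, and $\PD$ is the class of continuous positive definite functions on $\R_+$. The upper right Dini derivative $D^+$ is taken componentwise.

Let $I=[t_0,\infty)$. An impulse sequence is a set $S=\{t_i\}_{i\in\N}$ with $t_0<t_1<\dots$ and $t_i\to\infty$. A map on $I\times Y$ is \emph{piecewise continuous} if, for every $i\in\N_0$, its restriction to $[t_i,t_{i+1})\times Y$ extends continuously to $[t_i,t_{i+1}]\times Y$. A superscript minus denotes the left limit in time.

Let $X$ and $U$ be Banach spaces, and let $U_c$ be the set of bounded inputs $u:I\to U$ with left limits on $S$, with the supremum norm. We study
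\begin{align}\label{eq:sys}
\begin{aligned}
\dot x(t)&=Ax(t)+f(t,x(t),u(t)), && t\in I\setminus S,\\
x(t_i)&=g_i(x^-(t_i),u^-(t_i)), && i\in\N,
\end{aligned}
\end{align}
where $A$ generates a $C_0$-semigroup on $X$. A solution starts at some time $s\in I$, is piecewise continuous, solves the first equation in the mild sense between impulses, and jumps at the times $t_i>s$. Like \cite{Mancilla2020}, we assume neither uniqueness nor global existence. All statements refer to all solutions on their intervals of definition.

\begin{definition}
System \eqref{eq:sys} is \emph{ISS} if there are $\beta\in\KL$ and $\gamma\in\K_\infty$ such that every solution, with any initial time $s$ and input $u$, satisfies
\[
\norm{x(t)}_X\le\beta(\norm{x(s)}_X,t-s)+\gamma(\norm u_\infty),\quad t\ge s.
\]
\end{definition}

In the next two definitions, the flow conditions are imposed along all solutions at all $t\notin S$. The jump conditions are imposed for all $x\in X$, $u\in U_c$, and $i\in\N$, with $x^+:=g_i(x,u^-(t_i))$.

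\begin{definition}\label{def:cand}
Let $\rho:I\times\R^m_+\to\R^m$ and $\alpha_i:\R^m_+\to\R^m_+$, $i\in\N$. A piecewise continuous map $\Vcand:I\times X\to\R^m_+$ is a \emph{candidate ISS-Lyapunov function} for \eqref{eq:sys} with \emph{flow rate} $\rho$ and \emph{jump rates} $\alpha_i$ if there are $\psi_1,\psi_2,\eta\in\K_\infty$ and $\psi_3\in\K$ with the following properties.
\begin{enumerate}[(i)]
\item $\psi_1(\norm x_X)\le|\Vcand(t,x)|\le\psi_2(\norm x_X)$ on $I\times X$.
\item The function $v(t)=\Vcand(t,x(t))$ satisfies $D^+v(t)\le-\rho(t,v(t))$ whenever $|v(t)|\ge\eta(\norm u_\infty)$.
\item With $r=\Vcand^-(t_i,x)$,
\begin{align*}
\Vcand(t_i,x^+)&\le\alpha_i(r) &&\text{if } |r|\ge\eta(\norm u_\infty),\\
|\Vcand(t_i,x^+)|&\le\psi_3(\norm u_\infty) &&\text{otherwise.}
\end{align*}
\end{enumerate}
\end{definition}

\cite{Bachmann2022} consider $m=1$, time-independent $\Vcand$ and $\rho$ with $\rho\in\PD$ or $-\rho\in\PD$, and $\alpha_i=\alpha\in\PD$. We follow their notion of an ISS-Lyapunov function.

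\begin{definition}\label{def:lf}
A piecewise continuous map $V:I\times X\to\R_+$ is an \emph{ISS-Lyapunov function} for \eqref{eq:sys} if there are $\kappa_1,\kappa_2,\chi\in\K_\infty$, $\kappa_3\in\K$, and $\varphi\in\PD$ with the following properties.
\begin{enumerate}[(i)]
\item $\kappa_1(\norm x_X)\le V(t,x)\le\kappa_2(\norm x_X)$ on $I\times X$.
\item The function $y(t)=V(t,x(t))$ satisfies $D^+y(t)\le-\varphi(y(t))$ whenever $y(t)\ge\chi(\norm u_\infty)$.
\item $V(t_i,x^+)\le V^-(t_i,x)$ if $V^-(t_i,x)\ge\chi(\norm u_\infty)$, and $V(t_i,x^+)\le\kappa_3(\norm u_\infty)$ otherwise.
\end{enumerate}
\end{definition}

The rates define the \emph{comparison system}
\begin{align}\label{eq:comp}
\begin{aligned}
\dot z(t)&=-\rho(t,z(t)), && t\in I\setminus S,\\
z(t_i)&=\alpha_i(z^-(t_i)), && i\in\N.
\end{aligned}
\end{align}

\begin{assumption}\label{A1}
The rates have the following properties.
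\begin{enumerate}[(i)]
\item $\rho$ is piecewise continuous, $\rho(t,0)=0$, and $-\rho$ is quasimonotone: if $r\le r'$ and $r_j=r_j'$, then $-\rho_j(t,r)\le-\rho_j(t,r')$.
\item On each interval $[t_i,t_{i+1})$, either $\rho$ is Lipschitz in $r$ on compact subsets of $\R^m_+\setminus\{0\}$, uniformly in $t$, or $m=1$ and $\rho$ is independent of $t$ and has no positive zero.
\item Each $\alpha_i$ is continuous and nondecreasing, with $\alpha_i(0)=0$.
\end{enumerate}
\end{assumption}

We call the jump rates \emph{strictly increasing} if $r\ll r'$ implies $\alpha_i(r)\ll\alpha_i(r')$ for all $i$. For $m=1$ this means $\alpha_i\in\K$, and quasimonotonicity is automatic. No uniformity in $i$ is assumed. The flow rate may change sign, and solutions may reach zero in finite time.

We use Wa\.zewski's theorem \citep{Szarski1965,Lakshmikantham1969}. If $G:[a,b]\times\R^m\to\R^m$ is continuous and quasimonotone, then each initial value problem for $\dot z=G(t,z)$ at time $a$ has a greatest solution $z$, which exists on $[a,b]$ unless it becomes unbounded. Every continuous $v$ with $v(a)\le z(a)$ and $D^+v\le G(t,v)$ satisfies $v\le z$ as long as both exist.

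We apply this between impulses to $G(t,r)=-\rho(t,\max\{r,0\})$. For $s\in I$ and $R>0$, let $z_{s,R}$ be the greatest solution of \eqref{eq:comp} with $z_{s,R}(s)=R\one$. A \emph{subsolution} is a piecewise continuous $\R^m_+$-valued function $v$ with $D^+v\le-\rho(t,v)$ and $v(t_i)\le\alpha_i(v^-(t_i))$ on its interval of definition. Since the $\alpha_i$ are nondecreasing, every subsolution satisfies
\begin{equation}\label{eq:order}
v(\tau)\le z_{s,R}(\tau)\ \Longrightarrow\ v(t)\le z_{s,R}(t)\ \text{ for } t\ge\tau,
\end{equation}
as long as both sides exist. In particular, $z_{s,R}\ge0$.

\begin{definition}
System \eqref{eq:comp} is \emph{UGAS} if every $z_{s,R}$ exists on $[s,\infty)$ and there is $\beta\in\KL$ with
\begin{equation}\label{eq:ugas}
|z_{s,R}(t)|\le\beta(R,t-s),\quad t\ge s\ge t_0,\ R>0.
\end{equation}
\end{definition}

In that case we put $\sigma:=\beta(\cdot,0)$. Since $\sigma\ge\id$, we have $\sigma\in\K_\infty$. We will use the standard fact that a $\KL$ bound is equivalent to uniform global stability together with uniform global attractivity \cite[Prop.~2.5]{Lin1996}.

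\section{Necessary and sufficient conditions for ISS}\label{sec:iss}
The sufficient condition is Theorem~1 of \cite{Bachmann2022}. We include the short argument to show that it does not need unique or global solutions.

\begin{theorem}\label{thm:direct}
If \eqref{eq:sys} has an ISS-Lyapunov function, then it is ISS.
\end{theorem}

\begin{pf}
Let $y(t)=V(t,x(t))$ and $c=\max\{\chi,\kappa_3\}(\norm u_\infty)$. We have $D^+y\le-\varphi(y)$ off $S$ wherever $y>c$, and $y(t_i)\le\max\{y^-(t_i),c\}$. Hence $\max\{y,c\}$ is nonincreasing. Moreover, if $y(s)\le C$ and $0<\eps<C$, then $y(t)\le\max\{\eps,c\}$ for $t-s\ge C/\min_{[\eps,C]}\varphi$. Thus $y(t)\le\max\{\hat\beta(y(s),t-s),c\}$ for some $\hat\beta\in\KL$ that depends only on $\varphi$. Definition~\ref{def:lf}(i) now gives ISS.
\end{pf}

The necessary condition concerns the class of all systems with given rates.

\begin{proposition}\label{prop:nec}
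Let Assumption~\ref{A1} hold. If \eqref{eq:comp} is not UGAS, then some system \eqref{eq:sys} on $\R^m$ with impulse sequence $S$ has a candidate with these rates and is not ISS.
\end{proposition}

\begin{pf}
Let $U=\{0\}$, $A=0$, and $[x]=(|x_1|,\dots,|x_m|)$. Put $g_i(x)=\alpha_i([x])$ and
\[
f_j(t,x)=\begin{cases}
-\rho_j(t,[x]), & x_j\ge0,\\
\rho_j(t,[x])-2\rho_j(t,[x]-|x_j|e_j), & x_j<0.
\end{cases}
\]
The two expressions agree at $x_j=0$, so $f$ is piecewise continuous. Assumption~\ref{A1}(i) gives $\rho_j(t,r)\le0$ whenever $r_j=0$. Therefore $D^+|x_j|\le-\rho_j(t,[x])$ along solutions, whether $x_j$ is positive, zero, or negative. So $\Vcand(t,x)=[x]$ is a candidate with the given rates. Each $z_{s,R}$ is a solution of this system. If the system were ISS, then \eqref{eq:ugas} would hold as long as $z_{s,R}$ exists. This excludes finite escape, so \eqref{eq:comp} would be UGAS.
\end{pf}

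\begin{remark}
Suppose that $\rho$ is Lipschitz in $r$ on bounded subsets of $I\times\R^m_+$ and that no $z_{s,R}$ escapes in finite time. Then the system above has unique global solutions, because $f$ is locally Lipschitz in $x$ and $[x]$ is a subsolution.
\end{remark}

\section{Main results}\label{sec:main}

\subsection{The construction}
Let $t\in I$ and $r\in\R^m_+$. A pair $(s,R)\in[t_0,t]\times(0,\infty)$ \emph{covers} $(t,r)$ if $z_{s,R}(t)$ exists and $z_{s,R}(t)\ge r$. With the weight $w(\tau)=\frac{2+\tau}{1+\tau}$, define
\begin{align}
W(t,r)&:=\inf\{w(t-s)R:(s,R)\text{ covers }(t,r)\},\label{eq:W}\\
V(t,x)&:=W(t,\Vcand(t,x)).\label{eq:V}
\end{align}
The function $W(t,\cdot)$ is determined by the rates and the impulse times up to time $t$.

\begin{theorem}\label{thm:main}
Let $S$ be any impulse sequence, let Assumption~\ref{A1} hold, and let the jump rates be strictly increasing. The following statements, in which all systems have the impulse sequence $S$, are equivalent.
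\begin{enumerate}[(a)]
\item The comparison system \eqref{eq:comp} is UGAS.
\item For every system \eqref{eq:sys} and every candidate $\Vcand$ for it with these rates, \eqref{eq:V} is an ISS-Lyapunov function.
\item Every system \eqref{eq:sys} that has a candidate with these rates is ISS.
\end{enumerate}
If \eqref{eq:ugas} holds, one can take
\begin{gather*}
\kappa_1=\sigma^{-1}\circ\psi_1,\qquad \kappa_2=2\psi_2,\qquad \chi=3\eta,\\
\kappa_3=\max\{3\eta,2\psi_3\},\qquad \varphi(q)=\frac{q}{(2+T(q))^2},
\end{gather*}
where $T:(0,\infty)\to\R_+$ is any continuous function with $\beta(2q,T(q))<q/2$, and $\varphi(0)=0$.
\end{theorem}

The idea is as follows. While the state dominates the input, a pair that covers the value of the candidate keeps covering it, and its cost $w(t-s)R$ falls as it ages. UGAS bounds the age of all nearly optimal pairs, and this makes the decay uniform.

\begin{pf}
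Theorem~\ref{thm:direct} gives (b)$\Rightarrow$(c), and Proposition~\ref{prop:nec} gives (c)$\Rightarrow$(a). Assume (a). A function $T$ as in the statement exists: a constant works on each interval $[2^n,2^{n+1}]$, $n\in\mathbb Z$, and we take a continuous majorant. Since $\varphi(q)\le q/4$, we have $\varphi\in\PD$.

By Lemma~\ref{lem:cont} in the Appendix, $W$ is piecewise continuous and
\begin{equation}\label{eq:Wminus}
W^-(t_i,r)=\inf\{w(t_i-s)R: s<t_i,\ z^-_{s,R}(t_i)\ge r\}.
\end{equation}
Hence $V$ is piecewise continuous, with $V^-(t_i,x)=W^-(t_i,\Vcand^-(t_i,x))$. We check the three conditions of Definition~\ref{def:lf}.

(i) We have $1<w\le2$. The pair $(t,R)$ covers $(t,r)$ for every $R>|r|$, and every covering pair satisfies $|r|\le\sigma(R)$. Thus
\begin{equation}\label{eq:sandwich}
\sigma^{-1}(|r|)\le W(t,r)\le2|r|,
\end{equation}
which gives the bounds $\kappa_1$ and $\kappa_2$.

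(ii) Let $x$ be a solution and $v=\Vcand(\cdot,x(\cdot))$. Let $t\notin S$ and $q:=W(t,v(t))\ge3\eta(\norm u_\infty)$. By \eqref{eq:sandwich},
\[
|v(t)|\ge\tfrac12q\ge\tfrac32\eta(\norm u_\infty).
\]
Hence $|v|\ge\eta(\norm u_\infty)$ on some interval $[t,t+h_0]$ without impulses. This follows from continuity if $u\ne0$, and is trivial if $u=0$. So $v$ is a subsolution on this interval. By \eqref{eq:order}, every pair that covers $(t,v(t))$ also covers $(t+h,v(t+h))$ for $0<h\le h_0$.

If $q=0$, this gives $W(t+h,v(t+h))=0$, because $w$ decreases. Let $q>0$. In the infimum defining $q$ it suffices to consider pairs with $w(t-s)R\le2q$. Such a pair has $R\le2q$, so
\[
\beta(2q,t-s)\ge|z_{s,R}(t)|\ge|v(t)|\ge q/2 .
\]
Therefore $t-s<T(q)$. Since $(\ln w)'(\tau)\le-(2+\tau)^{-2}$,
\begin{align*}
W(t+h,v(t+h))&\le w(t+h-s)R\\
&\le e^{-h/(2+T(q)+h)^2}\,w(t-s)R.
\end{align*}
Taking the infimum over these pairs yields
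\[
W(t+h,v(t+h))\le e^{-h/(2+T(q)+h)^2}\,q .
\]
We subtract $q$, divide by $h$, and let $h\searrow0$. This gives $D^+V(t,x(t))\le-\varphi(q)$.

(iii) Put $r=\Vcand^-(t_i,x)$ and $r'=\Vcand(t_i,x^+)$. First let $|r|\ge\eta(\norm u_\infty)$. Every pair admitted in \eqref{eq:Wminus} satisfies
\[
z_{s,R}(t_i)=\alpha_i(z^-_{s,R}(t_i))\ge\alpha_i(r)\ge r',
\]
so it covers $(t_i,r')$. Hence $V(t_i,x^+)\le V^-(t_i,x)$. This proves both parts of condition (iii) in this case, as $\kappa_3\ge\chi$. Now let $|r|<\eta(\norm u_\infty)$. Then $V^-(t_i,x)\le2|r|<\chi(\norm u_\infty)$, and
\[
V(t_i,x^+)\le2|r'|\le2\psi_3(\norm u_\infty)\le\kappa_3(\norm u_\infty).
\]
This proves (b).
\end{pf}

\begin{remark}
The functions $\kappa_1,\kappa_2,\kappa_3,\chi,\varphi$ depend on $S$ only through $\beta$ and the bounds in Definition~\ref{def:cand}. They are therefore uniform over any family of sequences that shares these data, although the formula does not refer to the family. If $\beta(R,\tau)=MRe^{-\lambda\tau}$, then $T$ can be chosen constant and $\varphi$ is linear.
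\end{remark}

\begin{remark}
Evaluating \eqref{eq:W} requires solutions of \eqref{eq:comp} only. Under (a) and for $r\ne0$, it suffices to search over $s>t-T(|r|)$, since pairs of cost above $2|r|$ can be discarded. For scalar linear rates $\rho(r)=cr$ and $\alpha_i(r)=\mu r$ with $\mu>0$,
\[
W(t,r)=r\inf_{t_0\le s\le t}w(t-s)\,e^{c(t-s)}\mu^{-N(s,t)},
\]
where $N(s,t)$ is the number of impulses in $(s,t]$.
\end{remark}

\subsection{Stable flows and unstable jumps}
In this subsection and the next, $m=1$, the rate $\rho$ is independent of time, and $\alpha_i=\alpha\in\PD$ need not be monotone. We write $F(q)=\int_1^q\diff\xi/|\rho(\xi)|$ and denote the flow of $\dot z=-\rho(z)$ by $\phi_\tau$. A candidate with jump rate $\alpha$ is also a candidate with any jump rate $\tilde\alpha\ge\alpha$.

Theorem~4 of \cite{Bachmann2022} assumes that the integral below is at most $\theta-\delta$ for a fixed $\delta>0$, and uses $t_{i+1}$ to define $V$ on $[t_i,t_{i+1})$. Neither is needed.

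\begin{corollary}\label{cor:stable}
Let $\rho,\alpha\in\PD$ and $\theta>0$ satisfy
\begin{equation}\label{eq:dt}
\int_a^{\alpha(a)}\frac{\diff\xi}{\rho(\xi)}<\theta\quad\text{for all }a>0.
\end{equation}
Then there is $\tilde\alpha\in\K$ with $\tilde\alpha\ge\alpha$, and $\tilde\alpha=\alpha$ if $\alpha\in\K$, such that the following holds. For every $S$ with $t_{i+1}-t_i\ge\theta$, $i\in\N$, formula \eqref{eq:V} with the rates $\rho,\tilde\alpha$ turns every candidate with rates $\rho,\alpha$ into an ISS-Lyapunov function.
\end{corollary}

\begin{pf}
Let $\mu(a)=F^{-1}(F(a)+\theta)$, with $\mu(a)=\infty$ if $F(a)+\theta\ge\sup F$. Condition \eqref{eq:dt} says that $\alpha<\mu$ on $(0,\infty)$. If $\alpha\notin\K$, take $\tilde\alpha$ from Lemma~\ref{lem:major}. The map $H=\phi_\theta\circ\tilde\alpha$ is continuous and nondecreasing, and $H(a)<a$ for $a>0$. Hence its iterates satisfy $H^k(a)\to0$.

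Let $z$ solve \eqref{eq:comp} with the rates $\rho,\tilde\alpha$. It does not increase along the flow, and $z^-(t_{i+1})\le H(z^-(t_i))$. So once a value or a left limit of $z$ is at most $a$, the solution stays below $\omega(a):=\max\{a,\tilde\alpha(a)\}$. This gives uniform global stability.

Given $C,\eps>0$, choose $a>0$, $k\in\N$, and $\Delta>0$ with $\omega(a)\le\eps$, $H^k(C)\le a$, and $\phi_\Delta(\omega(C))\le a$. Let $z(s)\le C$. The interval $(s,s+(k+1)\Delta]$ contains either $k+1$ impulses or a subinterval of length $\Delta$ without impulses. In both cases a value or left limit of $z$ in this interval is at most $a$, and $z\le\eps$ afterwards. Thus \eqref{eq:comp} is UGAS, and Theorem~\ref{thm:main} applies.
\end{pf}

For nondecreasing $\alpha$, condition \eqref{eq:dt} cannot be weakened. If it fails at $a$ and $t_i=t_0+i\theta$, then the solution of \eqref{eq:comp} with $z(t_0)=\alpha(a)$ has $z^-(t_i)\ge a$ for all $i$, and Proposition~\ref{prop:nec} applies.

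Theorem~\ref{thm:main} also covers rates for which no $\theta$ satisfies \eqref{eq:dt}. Take
\[
\rho(r)=r,\quad\alpha(r)=\max\{r,r^2\},\quad t_{i+1}-t_i=3^i .
\]
The integral in \eqref{eq:dt} equals $\ln a$ for $a\ge1$. It is unbounded, so these rates satisfy the conditions of neither \cite{Bachmann2022} nor \cite{Ahmed2024}. The function $y=\ln z$ has slope $-1$, and a jump doubles $y$ if $y>0$ and leaves it unchanged otherwise. Let $y(s)\le C$ with $C>0$, and choose $k\in\N$ with $3^k>2^kC$. Before the $(k+1)$st impulse after $s$ we have $y\le2^kC$, and the gap preceding that impulse has length at least $3^k$. Hence $y$ becomes nonpositive within time $(k+1)2^kC$, and no jump acts afterwards. So \eqref{eq:comp} is UGAS, and \eqref{eq:V} is an ISS-Lyapunov function.

\subsection{Unstable flows and stable jumps}
\begin{corollary}\label{cor:unstable}
Let $-\rho,\alpha\in\PD$ and $\theta>0$ satisfy $\sup F=\infty$ and
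\begin{equation}\label{eq:rdt}
\int_{\alpha(a)}^a\frac{\diff\xi}{-\rho(\xi)}>\theta\quad\text{for all }a>0.
\end{equation}
Then the conclusion of Corollary~\ref{cor:stable} holds with the sequences $S$ that satisfy $t_{i+1}-t_i\le\theta$, $i\in\N_0$, in place of those considered there.
\end{corollary}

\begin{pf}
Letting $a\to0$ in \eqref{eq:rdt} shows that $\inf F=-\infty$. Hence $\phi_\tau(a)=F^{-1}(F(a)+\tau)$ defines a $\K_\infty$ function for every $\tau\in\R$, and \eqref{eq:rdt} reads $\alpha<\phi_{-\theta}$. If $\alpha\notin\K$, take $\tilde\alpha$ from Lemma~\ref{lem:major} with $\mu=\phi_{-\theta}$. Then $H=\tilde\alpha\circ\phi_\theta\in\K$ satisfies $H(a)<a$ for $a>0$. The interval $(s,t]$ contains at least $k=\lfloor(t-s)/\theta\rfloor$ impulses, so $z_{s,R}(t)\le\phi_\theta(H^k(R))$. Thus \eqref{eq:comp} with the rates $\rho,\tilde\alpha$ is UGAS, and Theorem~\ref{thm:main} applies.
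\end{pf}

\begin{remark}
In the hypothesis of Theorem~6 of \cite{Bachmann2022}, the lower bound on the integral is printed as $\theta-\delta$. We read it as $\theta+\delta$, the constant in their formula. That formula also needs $\sup F=\infty$, since otherwise it is bounded in $x$ between impulses.
\end{remark}

\subsection{Unstable flows and unstable jumps}
Stability conditions for this case were given by \cite{Dashkovskiy2022}. With a vector candidate, formula \eqref{eq:V} supplies a decreasing function. For instance, let $X=U=L^2(0,\pi)^2$, normed by the larger of the two $L^2$ norms, and consider
\begin{align*}
\partial_tx_1&=\partial_\xi^2x_1+2x_1+u_1, & x_1(t_i)&=2x_2^-(t_i),\\
\partial_tx_2&=\partial_\xi^2x_2-3x_2+u_2, & x_2(t_i)&=2x_1^-(t_i),
\end{align*}
with Dirichlet boundary conditions and $1\le t_{i+1}-t_i\le2$ for $i\in\N_0$. The flow is unstable, and every jump doubles the norm.

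Let $\Vcand(x)=(\norm{x_1}_{L^2},\norm{x_2}_{L^2})$ and $\Lambda=\operatorname{diag}(1,-4)$. The mild solution formula gives $D^+v\le\Lambda v+\norm u_\infty\one$ for $v=\Vcand(x)$. For $\eps>0$, Definition~\ref{def:cand} therefore holds with $\eta(a)=a/\eps$, $\psi_3=2\eta$, and
\[
-\rho(r)=\Lambda r+\eps|r|\one,\qquad\alpha_i(r)=(2r_2,2r_1).
\]
These rates satisfy the hypotheses of Theorem~\ref{thm:main}. For $\eps=0$, two consecutive periods of \eqref{eq:comp} multiply each component by at most $4e^{-2}<1$. The transition matrix thus has norm at most $Me^{-\lambda(t-s)}$, with $M,\lambda>0$ independent of $S$. Variation of constants and Gronwall's inequality give
\[
|z_{s,R}(t)|\le MRe^{-(\lambda-\eps M)(t-s)} .
\]
For $\eps<\lambda/M$, the function \eqref{eq:V} is therefore an ISS-Lyapunov function with linear $\varphi$.

\subsection{Jump rates that are not strictly increasing}
Strict monotonicity enters Theorem~\ref{thm:main} only through the continuity of $W$. If the impulse frequency is bounded, it can be restored for scalar time-invariant rates. The proof is a robustness argument of the kind familiar from hybrid systems \citep[cf.][]{Goebel2012}.

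\begin{theorem}\label{thm:bounded}
Let Assumption~\ref{A1} hold with $m=1$, $\rho$ independent of time, and $\alpha_i=\alpha\in\PD$. Let $\mathcal S$ be a family of impulse sequences, each with at most $N$ impulses in any interval of length one. Suppose that \eqref{eq:comp} is UGAS with one $\beta$ for all $S\in\mathcal S$. Then there is $\tilde\alpha\in\K$ with $\tilde\alpha\ge\alpha$ such that \eqref{eq:comp} with the rates $\rho,\tilde\alpha$ is UGAS with one $\tilde\beta$ for all $S\in\mathcal S$. Hence, for each $S\in\mathcal S$, formula \eqref{eq:V} with the rates $\rho,\tilde\alpha$ turns every candidate with rates $\rho,\alpha$ into an ISS-Lyapunov function.
\end{theorem}

Here $\tilde\alpha$ depends on the family but not on the individual sequence, so the construction remains causal.

\begin{pf}
Step 1: We define $\tilde\alpha$. Let $\Delta\le\infty$ be the supremum of all gaps $t_{i+1}-t_i$, $i\in\N_0$, that occur in $\mathcal S$. Solutions of $\dot z=-\rho(z)$ that start in $[0,R]$ are bounded by $\sigma(R)$ for times below $\Delta$. Hence they exist for all finite times $\tau\le\Delta$, and no solution leaves zero. By Assumption~\ref{A1}(ii), solutions are forward unique, so the flow $\phi_\tau(r)$ is jointly continuous for these $\tau$.

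For $n\in\mathbb Z$, put $R_n=2^n$, $K_n=\sigma(R_n)+R_n$, and $J_n=[R_n/4,K_n]$. Choose $T_n\in\N$ with $\beta(R_n,T_n)\le R_n/4$. On $[0,K_n]$, the maps $\alpha$ and $\phi_\tau$, $0\le\tau\le\min\{T_n,\Delta\}$, have a common nondecreasing modulus of continuity $\omega_n$. Choose $\eps_n>0$ so small that the recursion
\begin{equation}\label{eq:errors}
d_0=0,\qquad d_{l+1}=\omega_n(d_l)+\eps_n
\end{equation}
gives $d_l\le R_n/4$ for all $l\le2NT_n+1$. Define
\begin{align*}
\delta(y)&=\min\Big\{\tfrac y2,\ \inf_{n\in\mathbb Z}\big(\eps_n+\tfrac12\operatorname{dist}(y,J_n)\big)\Big\},\\
\tilde\alpha(r)&=\alpha(r)+\tfrac r{1+r}\,\delta(\alpha(r)).
\end{align*}
For $y>0$, only finitely many $J_n$ meet $[y/2,2y]$, so $\delta(y)>0$. As $\delta$ is $\frac12$-Lipschitz, $y+c\,\delta(y)$ increases in $y$ for each $c\in[0,1]$. It follows that $\tilde\alpha\in\K$.

Step 2: Let $\tilde z$ solve \eqref{eq:comp} with the rates $\rho,\tilde\alpha$ and $\tilde z(s)\le R_n$. Let $s'$ be the first impulse time in $(s,s+T_n]$ at which $\alpha(\tilde z^-)<R_n/4$, and let $s'=s+T_n$ if there is none. We claim that
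\begin{equation}\label{eq:step}
\tilde z\le K_n\text{ on }[s,s'],\qquad\tilde z(s')\le R_{n-1}.
\end{equation}
Let $z$ be the solution for the rates $\rho,\alpha$ with $z(s)=\tilde z(s)$. Then $z\le\sigma(R_n)$. The evolution on $[s,s']$ consists of at most $2NT_n+1$ flow phases and jumps. Suppose that $|\tilde z-z|\le d_l$ before one of them. Then both values lie in $[0,K_n]$. During a flow phase, the difference is at most $\omega_n(d_l)$. At a jump, $|\alpha(\tilde z^-)-z|\le\omega_n(d_l)$, so $\alpha(\tilde z^-)\le K_n$. If also $\alpha(\tilde z^-)\ge R_n/4$, then $\delta(\alpha(\tilde z^-))\le\eps_n$, and the new difference is at most $d_{l+1}$ by \eqref{eq:errors}.

By induction, $|\tilde z-z|\le R_n/4$ on $[s,s')$. If $s'$ is a jump with $\alpha(\tilde z^-)<R_n/4$, then $\tilde z(s')\le\frac38R_n$. Otherwise the estimate also holds at $s'=s+T_n$, and $\tilde z(s')\le R_n/4+R_n/4$. This proves \eqref{eq:step}.

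Step 3: Apply \eqref{eq:step} repeatedly with the same $n$. Each application ends at a later impulse time or advances time by $T_n$. So the end times tend to infinity, and $\tilde z\le K_n$ on $[s,\infty)$. Applying \eqref{eq:step} with $n,n-1,\dots,k+1$ then shows that $\tilde z(t)\le K_k$ for $t\ge s+T_n+\dots+T_{k+1}$. Since $K_k\to0$ as $k\to-\infty$, we obtain global stability and attractivity, uniformly in $s$ and $S$. The last assertion follows from Theorem~\ref{thm:main}.
\end{pf}

If neither strict monotonicity nor a frequency bound is available, every causal continuous construction can fail. This remains so when the impulse times are known a fixed time in advance.

\begin{theorem}\label{thm:impossible}
For every $h\ge0$ there are $\lambda>0$, an odd, nondecreasing, globally Lipschitz map $g:\R\to\R$, and a family $\mathcal S$ of impulse sequences such that the input-free system
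\begin{equation}\label{eq:counter}
\dot x=-\lambda x,\qquad x(t_i)=g(x^-(t_i))
\end{equation}
has the following properties.
\begin{enumerate}[(i)]
\item For all $S\in\mathcal S$, all solutions satisfy $|x(t)|\le32e^{-\lambda(t-s)}|x(s)|$ for $t\ge s$.
\item There is no family $(V_S)_{S\in\mathcal S}$ of ISS-Lyapunov functions such that $V_S(t,\cdot)=V_{S'}(t,\cdot)$ whenever $S$ and $S'$ agree on $(t_0,t+h]$. This holds even if the functions in Definition~\ref{def:lf} may depend on $S$.
\end{enumerate}
\end{theorem}

\begin{pf}
After shifting and rescaling time, we may assume $t_0=0$ and $h\le1$. Take $\lambda=\ln2$. Let $g$ be odd, with $g(x)=\min\{x^2,4\}$ for $1\le x\le4$ and $g(x)=x$ for all other $x\ge0$. For a nonzero solution, $y=\log_2|x|$ has slope $-1$. A jump changes $y$ only if $0<y^-<2$, and then $y=\min\{2y^-,2\}$. Let $\mathcal S$ consist of the sets
\[
\bigcup_{k\in\N}\Big(\{3k\}\cup\{3k+2+j2^{-n_k-1}:0\le j\le n_k+1\}\Big),
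\]
where $(n_k)_{k\in\N}$ is any sequence in $\N$. The $k$th burst of impulses lies in $[3k+2,3k+\frac52]$.

(i) The quantity $y(t)+t$ is constant except at jumps that change $y$. Suppose there is such a jump after $s$, and let $t'$ be the first one. Then $y(s)+s=y^-(t')+t'>t'$, and $y\le2$ from $t'$ on. Let $3k$ be the least multiple of $3$ with $3k\ge t'$. There is no impulse in $(3k,3k+2)$, so $y^-(3k+2)\le0$, and no jump after time $3k$ changes $y$. Hence, for all $t\ge t'$,
\[
y(t)+t\le3k+2<t'+5<y(s)+s+5 .
\]
This proves (i).

(ii) Put $s_k=3k+\frac12$, $\bar x=2^{3/2}$, and $x_k=2^{3/2+2^{-n_k}}$. We first show that the solution with $x(s_k)=x_k$ has $x(s_{k+1})=\bar x$. Write $n=n_k$ and $\eps=2^{-n-1}$. Just before the burst, $y=2\eps$. By induction,
\[
y^-(3k+2+j\eps)=(2^j+1)\eps,\qquad0\le j\le n+1,
\]
since these values are below $1$ for $j\le n$. The last one is $1+\eps$, so the last jump of the burst gives $y=2$. Then $y^-(3k+3)=1+(n+1)\eps\in[1,\frac32]$. Hence $y(3k+3)=2$ and $y(s_{k+1})=\frac32$, as claimed.

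Suppose that a family $(V_S)$ as in (ii) exists. Since $s_k+h<3k+2$, the continuous function $V_S(s_k,\cdot)$ depends only on $n_1,\dots,n_{k-1}$. We can therefore choose $n_1,n_2,\dots$ one after another, so large that
\[
V_S(s_k,x_k)\le V_S(s_k,\bar x)+2^{-k},\qquad k\in\N.
\]
Fix the resulting $S$, and let $c>0$ be the minimum of the associated $\varphi$ on $[\kappa_1(1),\kappa_2(4)]$. As there is no input, $V_S$ is nonincreasing along all solutions. The solution from $(s_k,x_k)$ stays in $[1,4]$ during $[s_k,s_k+1]$, so $V_S$ drops by at least $c$ along it. Consequently,
\[
V_S(s_{k+1},\bar x)\le V_S(s_k,\bar x)+2^{-k}-c,\qquad k\in\N.
\]
Summation over $k$ contradicts $V_S\ge0$.
\end{pf}

System \eqref{eq:counter} has the candidate $|x|$ with rates $\rho(r)=\lambda r$ and $\alpha=g$, so it belongs to the class of \cite{Bachmann2022}. Their converse theorem gives an ISS-Lyapunov function for each single $S\in\mathcal S$. By Theorem~\ref{thm:impossible}, these functions cannot all be chosen with preview $h$.

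\section{Conclusion}\label{sec:conclusion}
Under Assumption~\ref{A1} and with strictly increasing jump rates, one causal formula converts a candidate into a time-varying ISS-Lyapunov function whenever the rates and impulse times guarantee ISS. The condition is exact for the class of all systems with these data; an individual system may still be ISS when its candidate is too conservative. For scalar time-invariant rates, a nondecreasing positive definite jump rate suffices if the impulse frequency is bounded. Without that bound, one flat piece in the jump rate can rule out every causal continuous construction.

\appendix
\section{Technical Results}
In the first two lemmas, Assumption~\ref{A1} holds, the jump rates are strictly increasing, and \eqref{eq:comp} is UGAS.

\begin{lemma}\label{lem:strict}
Let $0<R<R'$ and $t>s$. If $z_{s,R}(t)\ne0$, then $z_{s,R}(t)\ll z_{s,R'}(t)$. The same statement holds for the left limits at $t$.
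\end{lemma}

\begin{pf}
Write $z=z_{s,R}$ and $z'=z_{s,R'}$. By \eqref{eq:order}, $z\le z'$. If $z(\tau)=0$, then $z\le z_{\tau,\eps}\le\sigma(\eps)\one$ after $\tau$ for every $\eps>0$, so $z$ remains zero. If $z^-(t_i)=0$, then $z(t_i)=0$. Hence, up to the value under consideration, $z$ and all points between $z$ and $z'$ lie in a compact subset of $\R^m_+\setminus\{0\}$.

The relation $z\ll z'$ holds initially and is preserved by jumps. Consider a flow phase, including its end point, and put $d=z'-z\ge0$. In the Lipschitz case of Assumption~\ref{A1}(ii), quasimonotonicity gives
\[
\dot d_j\ge-\rho_j(\tau,z+d_je_j)+\rho_j(\tau,z)\ge-Ld_j
\]
for some $L$, so $d_j$ stays positive. In the other case, $\int_z^{z'}\diff\xi/\rho(\xi)$ is constant and nonzero, so $z<z'$ persists.
\end{pf}

\begin{lemma}\label{lem:cont}
The function $W$ is piecewise continuous, and \eqref{eq:Wminus} holds.
\end{lemma}

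\begin{pf}
Fix $i\in\N_0$ and $J=[t_i,t_{i+1}]$. In this proof, values of solutions at $t_{i+1}$ mean left limits, and only pairs with $s<t_{i+1}$ are admitted. With this convention, \eqref{eq:W} defines a function $\overline W$ on $J\times\R^m_+$. It equals $W$ for $t<t_{i+1}$, and at $t_{i+1}$ it is given by the infimum in \eqref{eq:Wminus}. Each $z_{s,R}$ is continuous on $J\cap[s,\infty)$. We must show that $\overline W$ is continuous.

Since $\rho$ is bounded on bounded sets, the following holds for $s>t_0$ and $R'>R''>0$. For all $s'<s$ close enough to $s$,
\begin{equation}\label{eq:start}
z_{s',R'}\ge R''\one\quad\text{on }[s',s).
\end{equation}
With $s=t_{i+1}$, this gives $\overline W(t_{i+1},r)\le2|r|$. For $t<t_{i+1}$, the pairs $(t,R)$ with $R>|r|$ give the same bound. Thus $0\le\overline W(t,r)\le2|r|$ everywhere, and $\overline W$ is continuous at all points with $r=0$. Now let $(\tau_n,r_n)\to(t,r)$ in $J\times\R^m_+$ with $r\ne0$.

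\emph{Upper semicontinuity.} Let $(s,R)$ cover $(t,r)$. If $s=t$, then $R\ge|r|$ and
\[
\limsup_n\overline W(\tau_n,r_n)\le2|r|\le w(t-s)R .
\]
If $s<t$ and $R'>R$, then $z_{s,R'}(t)\gg r$ by Lemma~\ref{lem:strict}. So $(s,R')$ covers $(\tau_n,r_n)$ for large $n$, and the upper limit is at most $w(t-s)R'$. Letting $R'\searrow R$ and taking the infimum over $(s,R)$, we obtain $\limsup_n\overline W(\tau_n,r_n)\le\overline W(t,r)$.

\emph{Lower semicontinuity.} Let $\ell=\liminf_n\overline W(\tau_n,r_n)$. Along a subsequence, there are pairs $(s_n,R_n)$ that cover $(\tau_n,r_n)$ and satisfy $w(\tau_n-s_n)R_n\to\ell$. These pairs are bounded. So we may assume that $s_n\to s\le t$ and $R_n\to R\ge0$, and that either $s_n\ge s$ for all $n$ or $s_n<s$ for all $n$. Then $\ell=w(t-s)R$.

Let $R'>R''>R$. In the first case put $s'=s$. In the second, take $s'<s$ as in \eqref{eq:start}. By right-continuity at $s$ or by \eqref{eq:start}, respectively, $z_{s',R'}(s_n)\ge R''\one\ge R_n\one$ for large $n$. By \eqref{eq:order},
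\[
z_{s',R'}(\tau_n)\ge z_{s_n,R_n}(\tau_n)\ge r_n .
\]
Passing to the limit shows that $(s',R')$ covers $(t,r)$. Hence $\overline W(t,r)\le w(t-s')R'$. Letting $s'\to s$ and then $R'\searrow R$ gives $\overline W(t,r)\le\ell$.
\end{pf}

\begin{lemma}\label{lem:major}
Let $\mu:(0,\infty)\to(0,\infty]$ be continuous, nondecreasing, and strictly increasing where it is finite. If $\alpha\in\PD$ and $\alpha<\mu$ on $(0,\infty)$, then some $\tilde\alpha\in\K$ satisfies $\alpha\le\tilde\alpha<\mu$ on $(0,\infty)$.
\end{lemma}

\begin{pf}
The function $\bar\alpha(a)=\max_{[0,a]}\alpha$ is continuous and nondecreasing. For $a>0$ the maximum is attained in $(0,a]$, so $\bar\alpha(a)<\mu(a)$. The function $\nu=\min\{\mu,\bar\alpha+\id\}$, with $\nu(0)=0$, belongs to $\K$ and satisfies $\bar\alpha\le\nu\le\mu$. Take $\tilde\alpha=\frac12(\bar\alpha+\nu)$.
\end{pf}

\begin{thebibliography}{19}

\bibitem[{Ahmed et~al.(2024)Ahmed, Bachmann, and Trenn}]{Ahmed2024}
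Ahmed, S., Bachmann, P., and Trenn, S. (2024).
\newblock Lyapunov characterization for ISS of impulsive switched systems.
\newblock arXiv:2410.22521.

\bibitem[{Bachmann and Ahmed(2022)}]{Bachmann2022}
Bachmann, P. and Ahmed, S. (2022).
\newblock Construction of time-varying ISS-Lyapunov functions for impulsive systems.
\newblock arXiv:2203.08651.

\bibitem[{Bachmann et~al.(2024)Bachmann, Ahmed, and Bajcinca}]{Bachmann2024}
Bachmann, P., Ahmed, S., and Bajcinca, N. (2024).
\newblock Lyapunov characterization of input-to-state stability for a class of impulsive systems.
\newblock \emph{IEEE Transactions on Automatic Control}, 69.

\bibitem[{Briat et~al.(2026)Briat, Ferrante, and Prieur}]{Briat2026}
Briat, C., Ferrante, F., and Prieur, C. (2026).
\newblock Uniform exponential stability analysis of impulsive linear time-invariant systems on Banach and Hilbert spaces: Non-coercive and coercive stability conditions.
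\newblock arXiv:2607.17260.

\bibitem[{Dashkovskiy and Mironchenko(2013)}]{Dashkovskiy2013}
Dashkovskiy, S. and Mironchenko, A. (2013).
\newblock Input-to-state stability of nonlinear impulsive systems.
\newblock \emph{SIAM Journal on Control and Optimization}, 51(3), 1962--1987.

\bibitem[{Dashkovskiy and Slynko(2022)}]{Dashkovskiy2022}
Dashkovskiy, S. and Slynko, V. (2022).
\newblock Stability conditions for impulsive dynamical systems.
\newblock \emph{Mathematics of Control, Signals, and Systems}, 34, 95--128.

\bibitem[{Della~Rossa and Jungers(2023)}]{DellaRossa2023}
Della~Rossa, M. and Jungers, R.M. (2023).
\newblock Multiple Lyapunov functions and memory: A symbolic dynamics approach to systems and control.
\newblock arXiv:2307.13543.

\bibitem[{Dirr et~al.(2015)Dirr, Ito, Rantzer, and R\"uffer}]{Dirr2015}
Dirr, G., Ito, H., Rantzer, A., and R\"uffer, B.S. (2015).
\newblock Separable Lyapunov functions for monotone systems: Constructions and limitations.
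\newblock \emph{Discrete and Continuous Dynamical Systems B}, 20(8), 2497--2526.

\bibitem[{Goebel et~al.(2012)Goebel, Sanfelice, and Teel}]{Goebel2012}
Goebel, R., Sanfelice, R.G., and Teel, A.R. (2012).
\newblock \emph{Hybrid Dynamical Systems: Modeling, Stability, and Robustness}.
\newblock Princeton University Press.

\bibitem[{Hespanha et~al.(2008)Hespanha, Liberzon, and Teel}]{Hespanha2008}
Hespanha, J.P., Liberzon, D., and Teel, A.R. (2008).
\newblock Lyapunov conditions for input-to-state stability of impulsive systems.
\newblock \emph{Automatica}, 44(11), 2735--2744.

\bibitem[{Lakshmikantham et~al.(1989)Lakshmikantham, Bainov, and Simeonov}]{Lakshmikantham1989}
Lakshmikantham, V., Bainov, D.D., and Simeonov, P.S. (1989).
\newblock \emph{Theory of Impulsive Differential Equations}.
\newblock World Scientific.

\bibitem[{Lakshmikantham and Leela(1969)}]{Lakshmikantham1969}
Lakshmikantham, V. and Leela, S. (1969).
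\newblock \emph{Differential and Integral Inequalities}, volume~I.
\newblock Academic Press.

\bibitem[{Lin et~al.(1996)Lin, Sontag, and Wang}]{Lin1996}
Lin, Y., Sontag, E.D., and Wang, Y. (1996).
\newblock A smooth converse Lyapunov theorem for robust stability.
\newblock \emph{SIAM Journal on Control and Optimization}, 34(1), 124--160.

\bibitem[{Liu and Tanwani(2025)}]{Liu2025}
Liu, S. and Tanwani, A. (2025).
\newblock Impulsive switching signals with functional inequalities: Stability analysis using hybrid systems framework.
\newblock \emph{Automatica}, 171.

\bibitem[{Mancilla-Aguilar and Haimovich(2020)}]{Mancilla2020}
Mancilla-Aguilar, J.L. and Haimovich, H. (2020).
\newblock Uniform input-to-state stability for switched and time-varying impulsive systems.
\newblock \emph{IEEE Transactions on Automatic Control}, 65(12), 5028--5042.

\bibitem[{Sontag(1989)}]{Sontag1989}
Sontag, E.D. (1989).
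\newblock Smooth stabilization implies coprime factorization.
\newblock \emph{IEEE Transactions on Automatic Control}, 34(4), 435--443.

\bibitem[{Szarski(1965)}]{Szarski1965}
Szarski, J. (1965).
\newblock \emph{Differential Inequalities}.
\newblock PWN, Warsaw.

\bibitem[{Willems(1972)}]{Willems1972}
Willems, J.C. (1972).
\newblock Dissipative dynamical systems, Part I: General theory.
\newblock \emph{Archive for Rational Mechanics and Analysis}, 45, 321--351.

\bibitem[{Yoshizawa(1966)}]{Yoshizawa1966}
Yoshizawa, T. (1966).
\newblock \emph{Stability Theory by Liapunov's Second Method}.
\newblock Mathematical Society of Japan.

\end{thebibliography}
\end{document}
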